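# CERTIFIABLE INTERVENTIONS BEYOND FOREST GRAM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intervention on a sparse autoencoder is stable if all nonnegative $k$-sparse explanations of an activation lead to nearly the same change. Recent work certifies stability for $m$ features in $O(mk^4)$ arithmetic operations when the decoder's Gram graph is a forest. We remove the forest hypothesis. Exact certification is polynomial whenever each block of the Gram graph spans a space of bounded dimension. This class contains arbitrarily overcomplete dictionaries without repeated columns, and on forests our bound is $O(mk^3)$. Exact certification is also polynomial at bandwidth two. At every fixed treewidth, we compute the stability modulus within a factor $1+\varepsilon$ in time polynomial in the input length, $1/\varepsilon$, and a dominance parameter. This parameter equals one for all forest, diagonally dominant, and nonnegative bipartite Gram matrices, including singular ones. Three lower bounds show that the remaining qualifications are necessary. Exact certification is coNP-complete on nearly orthonormal dictionaries of treewidth two and bandwidth three. Without dominance, no finite approximation is possible at treewidth three unless P = NP. Under the same assumption, a minor-closed class admits such an approximation scheme if and only if its treewidth is bounded.

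## 1 INTRODUCTION

Editing an activation with a sparse autoencoder takes two steps: choose a sparse code, then subtract the contributions of selected features. When several codes fit the activation, the edit can depend on the first step. Anonymous (2027) measures this dependence by a modulus $\kappa$, which is the exact worst-case amplification of reconstruction error. The central algorithm of that paper (its Theorem 5) decides $\kappa\le K$ when the nonzero correlations between features form a forest. The same paper shows that the unrestricted problem is coNP-complete.

Very small sources of ambiguity already violate the forest hypothesis. Let $d_i=(e_i+e_{i+1})/\sqrt2$, with indices modulo four. The activation $x=d_1+d_3=d_2+d_4$ has two nonnegative two-sparse explanations. Deleting features 1 and 3 erases $x$ under the first and leaves it intact under the second. The Gram graph is a cycle, and there are no duplicate columns to merge. *How much cyclic interaction can an efficient certificate tolerate?*

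We first answer this for exact certification. Cycles cause no difficulty if each two-connected group of features spans few dimensions, however many features it contains (Theorem 2). They also cause none at bandwidth two (Theorem 3). The problem becomes coNP-complete at bandwidth three and treewidth two (Theorem 9). This locates the exact threshold for both width parameters.

Our main result passes that threshold at the cost of an arbitrarily small relative error (Theorem 5). For every fixed treewidth, it returns a rational pair of codes whose amplification is within $1+\varepsilon$ of the worst possible, and it decides exactly whether $\kappa$ is finite. Its running time depends on the distance from scaled diagonal dominance, which can stay bounded when the condition number is infinite. The method rounds the *gaps* between coefficient magnitudes and joins the rounded pieces by monotone maps of the real line. Such maps preserve both sign budgets and control both norms in the definition of $\kappa$. Theorem 10 shows that neither dominance nor bounded treewidth can be dropped.

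**Relation to prior work.** The model, the quadratic reformulation, and the use of one scalar per pair of sign budgets at a separating vertex are due to Anonymous (2027). For subset selection in regression, Das and Kempe (2008) gave an exact algorithm on trees and an approximation scheme for well-conditioned banded matrices. The closest precedent for Theorem 5 is Mahalanabis and Štefankovič (2012). They minimize the trace of an inverse principal submatrix at bounded treewidth, with a fully polynomial scheme for Laplacians and a scheme polynomial in the condition number for general matrices. Our dominance parameter covers both regimes. Our objective is a ratio of two possibly singular forms, and our budgets constrain the signs of the optimizing vector, so we round vectors where they round precision matrices.

Bienstock and Chen (2024) approximate convex indicator problems with structured sparsity, and Bhathena et al. (2026) solve positive definite penalized problems under treewidth, growth, and margin assumptions. The form that certifies stability is generally indefinite. Del Pia and Khajavirad (2026) find a transition between treewidth one and two for box-constrained quadratic programs, which have no sparsity budgets. We also use the contraction property of Dirichlet forms (Beurling and Deny, 1958), the shifting method of Baker (1994), and a linear version of the standard planar crossover (McColl, 1981).

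## 2 Stability as a signed sparse quadratic problem

Let $D=[d_1,\dots,d_m]$ have nonzero columns and let $\Gamma=D^\top D$. The *Gram graph* joins $i\ne j$ when $\Gamma_{ij}\ne0$. Fix $1\le k\le m$, $w\in[0,1]^m$, and $W=\operatorname{diag}(w)$. A vector is *admissible* if it has at most $k$ positive and at most $k$ negative entries. These are the differences of nonnegative $k$-sparse codes. The modulus is

$$\kappa=\inf\{K\ge0:\ \|DWh\|\le K\|Dh\|\ \text{ for all admissible }h\},\tag{1}$$

with $\inf\varnothing=\infty$. At reconstruction tolerance $\nu>0$, the worst disagreement between the edits of two feasible codes is $2\nu\kappa$ (Anonymous, 2027, Theorem 1).

Put $M=K^2\Gamma-W\Gamma W$. Then $\kappa>K$ exactly when there is a *witness*, meaning an admissible $h$ with $h^\top Mh<0$. Algorithms receive rational $\Gamma$ and $w$, and rational $K^2$ when a budget is tested. We write $L$ for the input length. Positive rescaling of columns changes neither $\kappa$ nor the graph, so we assume unit columns only where stated.

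An *orthant* is specified by an index set $J_0$ and signs $\sigma\in\{\pm1\}^{J_0}$. It consists of the vectors supported in $J_0$ with $\sigma_ih_i\ge0$. We write $A[J]$ for a principal submatrix. The following facts are classical (Cottle et al., 1970; Frank and Wolfe, 1956).

**Lemma 1 (Solutions on an orthant).** *Let $A$ be symmetric and let $C$ be an orthant.*

*(a) The form $h^\top Ah$ takes a negative value on $C$ if and only if, for some nonempty $J\subseteq J_0$, the matrix $A[J]$ is invertible and $g=-A[J]^{-1}\sigma_J$ has sign pattern $\sigma_J$. Every such $g$ has negative value.*

*(b) Let $\sigma_v=1$. If the form is nonnegative on $C$, its minimum over $\{h\in C:h_v=1\}$ is attained. Whenever this minimum is attained, a minimizer with inclusion-minimal support $J$ satisfies*

$$A[J\setminus v]\succ0,\qquad h_{J\setminus v}=-A[J\setminus v]^{-1}A_{J\setminus v,v},\qquad h^\top Ah=\frac{\det A[J]}{\det A[J\setminus v]}.$$

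*Proof.* For (a), a vector $g$ as described has value $-\sigma_J^\top g<0$. Conversely, minimize on $\{h\in C:\sigma^\top h=1\}$ and take a minimizer with minimal support $J$. Stationarity gives $A[J]h_J=\lambda\sigma_J$ with $\lambda<0$. A nonzero null vector $z$ of $A[J]$ would satisfy $\sigma_J^\top z=0$. Moving along $z$ would then shrink the support without changing the value. Hence $A[J]$ is invertible and $g=h_J/|\lambda|$.

For (b), a quadratic bounded below on a nonempty polyhedron attains its infimum, by the Frank–Wolfe theorem. At a minimizer, the gradient vanishes on $J\setminus v$ and $A[J\setminus v]\succeq0$. A null direction would again shrink the support. The formulas follow. □

By (a) and Cramer's rule, every unstable instance has an integer witness of polynomial length.

## 3 Exact certification in the presence of cycles

A *block* is a maximal connected subgraph with no cut vertex of its own. The *dimension* of a block $B$ is $\operatorname{rank}\Gamma[B]$.

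**Theorem 2 (Blocks of bounded dimension).** *Fix $r$. If every block of the Gram graph has dimension at most $r$ and at most $b$ vertices, then $\kappa\le K$ can be decided in*

$$O\big(mk^3+m\,b^{2r}k^{2r-2}\big)$$

*arithmetic operations, with polynomial bit complexity. Each rejection comes with a rational witness. For forests the bound is $O(mk^3)$.*

A cut vertex is correlated with a column that is orthogonal to the rest of its block. It therefore uses a dimension of its own, and a block has at most $r$ cut vertices. Carathéodory's theorem reduces the other active columns of the block to at most $2r$. Each block thus gives polynomially many problems of constant size. Appendix A.1 has the proof. On forests, the saved factor of $k$ comes from a sharper count of table merges. Operation counts here exclude reading and preprocessing the input.

Forest dictionaries satisfy $m\le2\operatorname{rank}D$ (Anonymous, 2027, Proposition 13). Theorem 2 has no such restriction. Start with a forest dictionary and assign each column a new orthogonal plane. Give the column a component in the positive quadrant of its plane, and add any number of distinct directions in that quadrant. The resulting blocks have dimension at most three.

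Large blocks of high dimension can also be tractable.

**Theorem 3 (Bandwidth two).** *If $\Gamma_{ij}=0$ for $|i-j|>2$, then $\kappa\le K$ can be decided in $O(mk^4)$ arithmetic operations, with polynomial bit complexity and rational witnesses.*

Here the separating vertices come from the support of the witness. That support is a sequence of intervals, and consecutive intervals interact through at most one edge (Appendix A.2).

## 4 Certification to any accuracy at bounded treewidth

A tree decomposition of width $\tau$ is a tree of vertex sets $B_t$, called bags, each of size at most $\tau+1$. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. We may assume there are at most $m$ bags. For fixed $\tau$, a decomposition can be found in linear time when one exists (Bodlaender, 1996).

A symmetric matrix is *diagonally dominant* if $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. Let $u$ be a positive rational vector, $U=\operatorname{diag}(u)$, and $\chi$ a positive integer. Call $D$ *$(u,\chi)$-dominant* if, for every $S$ with $|S|\le2k$, some diagonally dominant matrix $A_S$ satisfies

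$$A_S\preceq(U\Gamma U)[S]\preceq\chi^2A_S.\tag{2}$$

The matrices $A_S$ may be singular and unrelated to one another. The algorithm never needs them.

**Proposition 4 (Dominant dictionaries).** *In each of the following cases, a vector $u$ making $D$ $(u,1)$-dominant is computable in polynomial time:*

1. *Every cycle of the Gram graph has an even number of positive edges. This includes forests and nonnegative bipartite Gram matrices.*
2. *$\Gamma$ is diagonally dominant.*
3. *Every row of $D$ has at most two nonzero entries.*

*Moreover, $D$ is $(\mathbf 1,\chi)$-dominant if every $\Gamma[S]$ with $|S|\le2k$ has condition number at most $\chi^2$.*

*Proof.* This is the standard theory of symmetric H-matrices (Boman et al., 2005). Case 2 holds with $u=\mathbf 1$. Let $Z$ have the diagonal of $\Gamma$ and off-diagonal entries $-|\Gamma_{ij}|$. In case 1, $Z$ is obtained from $\Gamma$ by switching column signs. In case 3, $x^\top Zx$ is at least a sum of squares $(|D_{li}x_i|-|D_{lj}x_j|)^2$, one for each row $l$. In both cases $Z\succeq0$.

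Perron–Frobenius gives a positive eigenvector for the least eigenvalue on each connected component. Hence the linear program $Zu\ge0$, $u\ge\mathbf 1$ is feasible. Any solution makes $U\Gamma U$ and its principal submatrices diagonally dominant. For the last claim, take $A_S=\lambda_{\min}(\Gamma[S])I$. □

**Theorem 5 (Main theorem).** *Let $D$ be $(u,\chi)$-dominant and $w\ne0$. Given $u$, $\chi$, a tree decomposition of the Gram graph of width $\tau$, and $\varepsilon\in(0,1]$, a deterministic algorithm runs in time*

$$(L\chi/\varepsilon)^{O(\tau+1)}$$

*and returns a rational admissible $h$ with $DWh\ne0$. If $\kappa=\infty$, then $Dh=0$. Otherwise*

$$\frac{\|DWh\|}{\|Dh\|}\le\kappa\le(1+\varepsilon)\frac{\|DWh\|}{\|Dh\|}.\tag{3}$$

The sparsity $k$ is part of the input. For the three classes in Proposition 4, this is a fully polynomial approximation scheme at every fixed treewidth, with no assumption on eigenvalues or on the size of $\kappa$.

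### 4.1 Rounding gaps preserves cancellation

Rounding coordinates separately is unsuitable. A dangerous direction can have $\|Dh\|$ exponentially smaller than $\|h\|$, and independent errors destroy this cancellation. Applying one odd function to all coordinates preserves it.

**Lemma 6 (Simultaneous contraction).** *Let $D$ be $(u,\chi)$-dominant, let $h=Ux$ be admissible, and let $\eta:\mathbb R\to\mathbb R$ be odd and $\delta$-Lipschitz. With $\eta$ applied coordinatewise,*

$$\|DU\eta(x)\|\le\chi\delta\|Dh\|,\qquad \|DWU\eta(x)\|\le\chi\delta\big(\|DWh\|+2\|Dh\|\big).$$

*Proof.* Let $S=\operatorname{supp}x$ and $A=A_S$. The vector $\eta(x)$ is also supported in $S$. With $s_{ij}=\operatorname{sign}A_{ij}$ and suitable $c_i\ge0$,

$$\|y\|_A^2:=y^\top Ay=\sum_{i<j}|A_{ij}|(y_i+s_{ij}y_j)^2+\sum_ic_iy_i^2.$$

For $s=\pm1$, oddness gives $|\eta(x_i)+s\eta(x_j)|\le\delta|x_i+sx_j|$ and $|\eta(x_i)|\le\delta|x_i|$. Hence $\|\eta(x)\|_A\le\delta\|x\|_A$.

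Next, $s(w_j-w_i)x_j=(w_ix_i+sw_jx_j)-w_i(x_i+sx_j)$. Since $0\le w_i\le1$,

$$\begin{aligned}|w_i\eta(x_i)+sw_j\eta(x_j)|&\le\delta|x_i+sx_j|+\delta|(w_j-w_i)x_j|\\&\le\delta\big(|w_ix_i+sw_jx_j|+2|x_i+sx_j|\big).\end{aligned}$$

Minkowski's inequality yields $\|W\eta(x)\|_A\le\delta(\|Wx\|_A+2\|x\|_A)$. Apply (2) to both sides of each bound. □

The algorithm assigns each bag a vector whose successive magnitude gaps lie on a geometric grid. A grid of polynomial size covers an exponential range. Neighboring bags need to agree only up to an odd increasing map with slopes near one. Lemma 6 shows that these slightly inconsistent vectors can be joined into one admissible vector with almost the same two norms. Appendix B completes the proof.

### 4.2 Arbitrary conditioning and excluded minors

An additive tolerance removes the dominance hypothesis.

**Corollary 7 (Every dictionary of bounded treewidth).** *Let $D$ have unit columns and a given decomposition of width $\tau$. For $K\ge1$ and $\zeta\in(0,1]$, an algorithm running in time $(LK/\zeta)^{O(\tau+1)}$ either returns a rational witness to $\kappa>K$ or certifies*

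$$\|DWh\|^2\le K^2\|Dh\|^2+\zeta\|h\|^2\quad\text{for all admissible }h.\tag{4}$$

If two nonnegative $k$-sparse codes have Euclidean norm at most $R$ and reconstruct the same activation within $\nu$, then (4) bounds the squared disagreement of their edits by $4K^2\nu^2+2\zeta R^2$.

Fixing the accuracy and the conditioning permits unbounded treewidth.

**Corollary 8 (Excluded minors).** *Fix $\varepsilon$, $\chi$, and a graph $F$. Suppose the Gram graph has no $F$ minor, and all $\Gamma[S]$ with $|S|\le2k$ have spectrum in a common interval $[\lambda,\chi^2\lambda]$ with $\lambda>0$. Then $\kappa$ can be approximated within $1+\varepsilon$ in polynomial time.*

Both corollaries are proved in Appendix B.4.

## 5 Computational limits of further extensions

The relative error in Theorem 5 cannot be removed, even when $\tau=2$ and $\chi=1$.

**Theorem 9 (The exact threshold).** *Deciding $\kappa\le K$ for the deletion of one feature is coNP-complete under all of the following restrictions together:*

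- *The dictionary has rational unit columns.*
- *Every absolute row sum of $\Gamma-I$ is at most $3/m$.*
- *The Gram graph is outerplanar and has maximum degree at most three.*
- *$\Gamma_{ij}=0$ for $|i-j|>3$.*

Outerplanar graphs have treewidth at most two. The reduction attaches weakly coupled triangles to a cycle. The sparsity budget pays for the cycle and half of the triangles. Interactions through the two sides of the cycle then penalize the squared deviation of a subset sum from its target (Appendix C).

The other two hypotheses are needed even for coarse approximation.

**Theorem 10 (Dominance and width are necessary).** *For the deletion of one feature from a rational dictionary, it is NP-hard to distinguish*

*(a) $\kappa=\infty$ from $\kappa\le1+2^{-m}$, when the Gram graph has treewidth at most three;*

*(b) $\kappa\ge m$ from $\kappa\le1+1/m$, when the Gram graph is planar and $\Gamma$ has condition number $m^{O(1)}$.*

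Appendix D proves both parts with one construction.

**Corollary 11 (Classification).** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal G$ be a minor-closed class. The modulus of $(u,\chi)$-dominant dictionaries with Gram graph in $\mathcal G$ can be approximated within $1+\varepsilon$ in time polynomial in $L,\chi,1/\varepsilon$ if and only if $\mathcal G$ has bounded treewidth.*

*Proof.* Sufficiency is Theorem 5. A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). By Proposition 4, the instances of Theorem 10(b) are $(\mathbf 1,m^{O(1)})$-dominant. □

## 6 Scope and limitations

**Limitations.** All graph hypotheses concern exact zeros of $\Gamma$, and we do not claim that trained autoencoders satisfy them. The exponents grow with $r$ and $\tau$, and the algorithms have not been implemented. The gap in Theorem 9 is exponentially small; by Theorem 5, an inverse-polynomial gap would imply P = NP. The columns in Theorem 10 are rational before normalization. Corollary 11 classifies approximation schemes, and we do not classify exact certification on all minor-closed classes. We certify a given intervention and do not treat optimal binary selection.

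**Conclusion.** Efficient certification does not require an acyclic Gram graph. Exact certificates extend to blocks of bounded dimension and to bandwidth two. Certificates of any relative accuracy extend to dominant dictionaries of every fixed treewidth, including singular ones. Unless P = NP, that result cannot be made exact, freed from dominance, or extended to a minor-closed class of unbounded treewidth.

## AI USE STATEMENT

An AI system produced the results, proofs, and text. No computational experiments or machine verification were performed.

## A PROOFS OF THE EXACT ALGORITHMS

The *count* of a vector is the pair consisting of its numbers of positive and negative entries. Counts are compared coordinatewise. Negating a vector swaps its count and preserves admissibility.

### A.1 Blocks of bounded dimension

**Few cut vertices.** Let $v$ be a cut vertex lying in a block $B$. It has a neighbor $j\notin B$. By maximality of $B$, this neighbor is adjacent to no other vertex of $B$. Thus $d_j$ is orthogonal to all columns of $B\setminus v$ but not to $d_v$, and $d_v$ is outside their span. Consequently, deleting any $c$ cut vertices from $B$ lowers its dimension by $c$.

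Components can be certified separately. Root each component at a cut vertex if it has one, and otherwise at any vertex. The *top* of a block is its vertex nearest the root. Each block has at most $r-1$ cut vertices other than its top.

**Tables.** Let $V_j$ consist of $j$ and all vertices below it in the rooted block tree. For a block $B$ with top $v$, put $V_B=\{v\}\cup\bigcup_{j\in B\setminus v}V_j$. For $0\le p\le k-1$ and $0\le q\le k$, define

$$f_j(p,q)=\inf\{h^\top Mh:\ \operatorname{supp}h\subseteq V_j,\ h_j=1,\ \text{count of }h\text{ outside }j\le(p,q)\}.$$

Define $f_B$ in the same way, using $V_B$ and $v$. We work upward. For each set we either return a witness supported in it, or establish that none exists and compute its table with minimizers.

**Processing a block.** Suppose no $V_j$ with $j\in B\setminus v$ supports a witness. A *configuration* consists of

- a set $J\subseteq B$ with $|J|\le2r+1$, together with signs $\sigma$ on $J$;
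- a pair $(p_j,q_j)$ for each cut vertex $j\in J\setminus v$.

Its count is the count of $\sigma$ plus these pairs, with $(p_j,q_j)$ swapped when $\sigma_j=-1$. We keep configurations with count at most $(k,k)$. Let $A$ be $M[J]$ with the diagonal entry at each such cut vertex replaced by $f_j(p_j,q_j)$.

A vector $y$ in the orthant $(J,\sigma)$ lifts to $V_B$ by placing $y_j$ times the stored minimizer on $V_j$. The lift has value $y^\top Ay$, and its count is at most that of the configuration.

Conversely, let $h$ be admissible and supported in $V_B$. Let $c$ be the number of cut vertices in $B\setminus v$, and let $B^\circ$ be the rest of $B\setminus v$. The vectors $\operatorname{sign}(h_j)(d_j,w_jd_j)$, for $j\in B^\circ$, lie in a space of dimension at most $2(r-c)$. By the conic Carathéodory theorem, we can replace $h_{B^\circ}$ by a vector in the same orthant with at most $2(r-c)$ nonzero entries, keeping $Dh$ and $DWh$ fixed. At most $2r+1$ coordinates in $B$ are now nonzero.

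Consider a cut vertex $j\in B\setminus v$. If $h_j=0$, the part of $h$ on $V_j$ is decoupled and has nonnegative value, so we erase it. Otherwise its value is at least $h_j^2f_j(p_j,q_j)$, where $(p_j,q_j)$ is the count of $h/h_j$ on $V_j\setminus j$. We obtain a configuration with count at most that of $h$, and a vector $y$ in its orthant with $y_v=h_v$ and $y^\top Ay\le h^\top Mh$.

It therefore suffices to test each configuration by Lemma 1(a). If all pass, apply Lemma 1(b) to those with $v\in J$ and $\sigma_v=1$, enumerating the possible supports and keeping the solutions in the orthant. Record each minimum under the configuration's count outside $v$, and take running minima in $p$ and $q$. This gives $f_B$.

**Processing a vertex.** Suppose all blocks with top $v$ have passed. Their sets $V_B\setminus v$ are disjoint and mutually nonadjacent. Hence a witness in $V_v$ must have $h_v\ne0$, and $f_v-M_{vv}$ is the min-plus convolution of the tables $f_B-M_{vv}$. A witness in $V_v$ exists exactly when $f_v(k-1,k)<0$.

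**Operation count.** A block has $O(|B|^{2r+1}k^{2r-2})$ configurations, each of constant size. Since $\sum_B|B|\le2m$, they cost $O(mb^{2r}k^{2r-2})$ in total. Filling tables costs $O(mk^2)$.

A table for $a$ free vertices depends only on $\min(p,a)$ and $\min(q,a)$. Merging tables for $a$ and $a'$ vertices therefore costs

$$O\big(k^2\min(a,k)\min(a',k)\big).$$

We sum by the usual charging argument for tree knapsack. Order the vertices depth first, so that every merge joins two adjacent intervals. Charge the merge to the pairs formed by the last $\min(a,k)$ vertices of the left interval and the first $\min(a',k)$ of the right. Each pair is charged at most once, and its positions differ by less than $2k$. There are $O(mk)$ such pairs, so all merges cost $O(mk^3)$.

By Lemma 1(b) applied to $M$, every entry of an accepted table is a ratio of principal minors. Intermediate convolution values are sums of at most $m$ such entries and diagonal terms. Each witness coordinate is a product of at most $2k$ coordinates of local solutions. All these numbers have polynomial length. This proves Theorem 2. □

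### A.2 Bandwidth two

**Removing singular cases.** Choose a positive integer $Q$ of polynomial length with $QM$ integral. The product of the nonzero eigenvalues of any $QM[S]$ is a nonzero integer. Thus every nonzero eigenvalue of $M[S]$ has magnitude at least $Q^{-1}(1+\|QM\|)^{-m}$. Choose a smaller positive rational $\zeta$ of polynomial length, and put $M'=M+\zeta I$. All principal submatrices of $M'$ are nonsingular.

The minimum of a quadratic form over admissible unit vectors supported in a given set is an eigenvalue of a principal submatrix. Hence $M'$ has a witness if and only if $M$ does, and its witnesses are witnesses for $M$. Also, if a set supports no witness for $M'$, then $M'$ is strictly positive on the nonzero admissible vectors supported there.

**The recurrence.** Define $f_j(p,q)$ as in Appendix A.1, using $M'$ and supports in $\{1,\dots,j\}$. Suppose $\{1,\dots,j-1\}$ supports no witness. Strict positivity makes the objective defining $f_j$ coercive, so its infimum is attained. The set $\{1,\dots,j\}$ supports a witness exactly when $f_j(k-1,k)<0$.

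Take a minimizer $h$ for $f_j(p,q)$ with minimal support. Let $[i,j]$ be the maximal interval of its support ending at $j$. There are two cases.

- If $i\le2$ or $h_{i-2}=0$, the part to the left of $i$ is decoupled, so it vanishes by optimality. Put $J=[i,j]$ and $A=M'[J]$.
- Otherwise that part interacts with $[i,j]$ only through $M'_{i-2,i}$. By optimality it is $h_{i-2}$ times a minimizer for $f_{i-2}(p',q')$, where $(p',q')$ is the count of $h/h_{i-2}$ to the left of $i-2$. Put $J=\{i-2\}\cup[i,j]$, and let $A$ be $M'[J]$ with first diagonal entry $f_{i-2}(p',q')$.

In both cases $h_J$ is a minimal-support minimizer for $A$ on its orthant, subject to $h_j=1$. Indeed, any competitor lifts by rescaling the left part of $h$. By Lemma 1(b), $h_J$ is determined by a positive definite linear system of bandwidth two and order less than $2k$.

For each $j$, enumerate the $O(k^3)$ choices of the case and of $(i,p',q')$. Solve each system by banded elimination in $O(k)$ operations. Discard it if a pivot is nonpositive or a solution coordinate is zero. Record its value under its count outside $j$, adding $(p',q')$ in the second case, swapped if coordinate $i-2$ is negative. Discard counts exceeding $(k-1,k)$.

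Every recorded value is realized within its recorded count, and an optimal candidate is included. Running minima therefore give $f_j$, in $O(mk^4)$ operations overall. Bit lengths are bounded as in Appendix A.1. This proves Theorem 3. □

## B PROOF OF THE APPROXIMATION SCHEME

We first construct the following test for $K\ge1$. We may assume that $1/\varepsilon$ is an integer.

> **Gap test.** Either return a rational witness to $\kappa>K$, or correctly report that $\kappa\le(1+\varepsilon)K$.

Set

$$\alpha=\frac{\varepsilon}{12},\qquad\delta=\frac{\alpha}{m\chi},\qquad\theta=1+\frac{\delta}{4m},\qquad K_1=\Big(1+\frac\varepsilon2\Big)K.$$

Then $\theta^{2m}\le e^{\delta/2}\le1+\delta$. Since $K\ge1$ and $\varepsilon\le1$,

$$(1-\alpha)K_1-2\alpha\ge(1+\alpha)K,\qquad(1-\alpha)(1+\varepsilon)K-2\alpha\ge(1+\alpha)K_1.\tag{5}$$

### B.1 Local forms and similar vectors

We can write $\Gamma=\sum_t\Gamma_t$ with each $\Gamma_t$ rational, positive semidefinite, and supported on $B_t$ (compare Agler et al., 1988). To do so, take a leaf bag and apply symmetric Gaussian elimination to its vertices that are absent from its parent. A zero pivot has a zero row. A positive pivot removes a positive semidefinite rank-one term supported on the bag. The remainder is positive semidefinite, and any new entries lie in the parent bag. Continue to the root and assign it the final remainder. This takes polynomial time.

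For $\lambda\ge1$, a *$\lambda$-warp* is an odd function on $\mathbb R$ whose difference quotients lie in $[1/\lambda,\lambda]$. Write $y\sim_\lambda y'$ if a $\lambda$-warp maps $y$ to $y'$ coordinatewise. This relation is symmetric and passes to subvectors. Its parameters multiply under composition.

The *gaps* of $y$ are the differences between consecutive distinct elements of $\{0\}\cup\{|y_i|\}$. We have $y\sim_\lambda y'$ exactly when

- the two vectors have the same signs and zeros;
- their magnitudes have the same order, including ties;
- corresponding gaps have ratios in $[1/\lambda,\lambda]$.

In that case an explicit warp is given by piecewise linear interpolation, continued with slope one beyond the largest magnitude.

For a family $y=(y_t)$ with $y_t\in\mathbb R^{B_t}$, define

$$E(y)^2=\sum_t\|Uy_t\|_{\Gamma_t}^2,\qquad N(y)^2=\sum_t\|WUy_t\|_{\Gamma_t}^2.$$

**Lemma 12 (Local warps preserve both norms).** *If $h=Ux$ is admissible and $y_t\sim_{1+\delta}x_{B_t}$ for every $t$, then*

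$$\big|E(y)-\|Dh\|\big|\le\alpha\|Dh\|,\qquad\big|N(y)-\|DWh\|\big|\le\alpha\big(\|DWh\|+2\|Dh\|\big).$$

*Proof.* Let $\rho_t$ be a warp taking $x_{B_t}$ to $y_t$. Then $\eta_t=\rho_t-\mathrm{id}$ is odd and $\delta$-Lipschitz. Apply it to the whole vector $x$. Since $\Gamma_t$ is supported on $B_t$ and $\Gamma_t\preceq\Gamma$, Lemma 6 gives

$$\|U(y_t-x_{B_t})\|_{\Gamma_t}=\|U\eta_t(x)\|_{\Gamma_t}\le\|DU\eta_t(x)\|\le\chi\delta\|Dh\|.$$

The function $E$ is a seminorm, and its value on the family $(x_{B_t})$ is $\|Dh\|$. Summing over at most $m$ bags proves the first bound. The second follows in the same way from the second inequality of Lemma 6. □

### B.2 The dynamic program

By Lemma 1(a), there is a computable $\ell$, polynomial in the lengths of the input, $K^2$, and $\varepsilon$, with the following property. If $\kappa>(1+\varepsilon)K$, some witness $h=Ux$ to this has $x$ integral and $\|x\|_\infty\le2^\ell$.

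A *label* for bag $t$ is a vector in $\mathbb R^{B_t}$ whose gaps are all powers of $\theta$ in $[1,2^\ell]$. Choosing an order, signs, and successive differences shows that a bag has at most

$$(\tau+1)!\,2^{\tau+1}\big(2+\ell/\log_2\theta\big)^{\tau+1}\tag{6}$$

labels. Each has length polynomial in $\ell,m,\chi,1/\varepsilon$.

A labeling is *consistent* if the labels of adjacent bags are related by $\sim_{\theta^2}$ on their intersection. It then gives each vertex a well-defined sign in $\{-1,0,1\}$. It is *feasible* if it is consistent and these signs have count at most $(k,k)$.

We minimize $K_1^2E(y)^2-N(y)^2$ over feasible labelings. This objective is a sum over bags. Root the decomposition and count each vertex in its highest bag. For each bag, label, and count, store the minimum over the subtree. To add a child, minimize over its compatible labels and convolve the counts. The running time is polynomial in $m$, the number (6), and the bit lengths.

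**A large modulus gives a negative minimum.** Suppose $\kappa>(1+\varepsilon)K$, and take $x$ as above. The gaps of each $x_{B_t}$ are integers in $[1,2^\ell]$. Round each down to a power of $\theta$. The resulting labels satisfy $y_t\sim_\theta x_{B_t}$, so the labeling is feasible. Lemma 12 and (5) give

$$N(y)\ge(1-\alpha)\|DWh\|-2\alpha\|Dh\|>(1+\alpha)K_1\|Dh\|\ge K_1E(y).$$

A nonnegative minimum therefore certifies $\kappa\le(1+\varepsilon)K$.

**A negative minimum gives a witness.** Let $y$ be feasible with $N(y)>K_1E(y)$. We construct $x$ from the root downward so that $x_{B_t}\sim_{\theta^{2d}}y_t$ at depth $d$. On the root bag, set $x$ equal to the label.

Let $t$ have depth $d+1$, and let $I$ be the intersection of its bag with its parent's. The coordinates of $B_t$ already assigned are exactly those in $I$. Consistency and induction give $x_I\sim_{\theta^{2d+2}}(y_t)_I$. Take the piecewise linear warp sending $(y_t)_I$ to $x_I$, and apply it to all of $y_t$. This extends $x$ and maintains the invariant.

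Each new coordinate is an affine combination of earlier ones, with coefficients determined by $y_t$ alone. The length of a common denominator thus grows by a polynomial amount per bag, and $x$ has polynomial length.

The vector $h=Ux$ has the signs of the labeling, so it is admissible. Since $\theta^{2m}\le1+\delta$, Lemma 12 gives

$$(1+\alpha)\|DWh\|+2\alpha\|Dh\|\ge N(y)>K_1E(y)\ge(1-\alpha)K_1\|Dh\|.$$

By (5), $\|DWh\|>K\|Dh\|$. This completes the gap test. Neither direction requires $Dh\ne0$.

### B.3 From the gap test to the modulus

The modulus is homogeneous in $w$, so assume $\max_jw_j=1$. Some coordinate vector then has ratio $\|DWh\|/\|Dh\|=1$.

We need a bound on finite ratios. Let $h$ lie in an orthant $C$ of admissible vectors. The polyhedron $\{g\in C:Dg=Dh\}$ is pointed and has recession cone $C\cap\ker D$. Each of its vertices is supported on linearly independent columns. By the eigenvalue bound in Appendix A.2, applied to $\Gamma$, each vertex has norm at most $2^{\operatorname{poly}(L)}\|Dh\|$. Write $h$ as a convex combination of vertices plus a recession vector. This gives a computable $K_*=2^{\operatorname{poly}(L)}$ such that

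$$DW(C\cap\ker D)=\{0\}\quad\Longrightarrow\quad\|DWh\|\le K_*\|Dh\|\ \text{ on }C.\tag{7}$$

Run the gap test with accuracy $\varepsilon/3$ at $K=(1+\varepsilon/3)^j$, for $j=0,1,\dots$, through the first value at least $K_*$. Among the returned witnesses and the coordinate vector above, let $h$ have the largest ratio $R\in[1,\infty]$.

If $R\le K_*$, the test at the first threshold $K\ge R$ returned no witness. Hence

$$\kappa\le(1+\varepsilon/3)K\le(1+\varepsilon/3)^2R\le(1+\varepsilon)R.$$

If $R>K_*$, then by (7) the orthant of $h$ contains a vector $g$ with $Dg=0$ and $DWg\ne0$. To find one, maximize and minimize each coordinate of $\Gamma Wg$ over that orthant, subject to $\Gamma g=0$ and $\|g\|_1\le1$. These are rational linear programs.

The number of tests and the lengths of the thresholds are polynomial in $L/\varepsilon$. Together with (6), this proves Theorem 5. □

### B.4 The two corollaries

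*Proof of Corollary 7.* Put $\mu=\zeta/(8K^2)$ and $\varepsilon=\zeta/(6mK^2)$. The matrix $\Gamma+\mu I$ has the same graph as $\Gamma$ and condition number at most $1+m/\mu$. Apply the gap test to it. A returned vector satisfies

$$\|DWh\|^2+\mu\|Wh\|^2>K^2\big(\|Dh\|^2+\mu\|h\|^2\big).$$

Since $\|Wh\|\le K\|h\|$, it is also a witness for $D$. Otherwise every admissible $h$ satisfies

$$\|DWh\|^2\le(1+\varepsilon)^2K^2\big(\|Dh\|^2+\mu\|h\|^2\big)\le K^2\|Dh\|^2+K^2(3\varepsilon m+4\mu)\|h\|^2,$$

which is (4). □

*Proof of Corollary 8.* We use the following theorem of Demaine et al. (2005). For fixed $F$ and any $p\ge2$, the vertices of an $F$-minor-free graph can be partitioned in polynomial time into $p$ sets such that deleting any one leaves treewidth $O_F(p)$.

The case $w=0$ is trivial, so normalize $\max_jw_j=1$. Let $h$ attain $\kappa\ge1$. Its restriction $g$ to some part has $\|g\|\le\|h\|/\sqrt p$. With $\beta=\chi/\sqrt p$, the spectral assumption gives $\|Dg\|,\|DWg\|\le\beta\|Dh\|$. The admissible vector $h-g$ therefore has ratio at least

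$$\frac{\kappa-\beta}{1+\beta}\ge\kappa\,\frac{1-\beta}{1+\beta}.$$

Take $p=\lceil(7\chi/\varepsilon)^2\rceil$, with $\varepsilon\le1$. Apply Theorem 5 with accuracy $\varepsilon/3$ after deleting each part in turn, and keep the best vector. □

## C PROOF OF THE EXACT THRESHOLD

Membership in coNP follows from Lemma 1(a). For hardness, we reduce from SUBSET SUM (Garey and Johnson, 1979). Append as many zeros as there are original items. We may then ask whether exactly $n/2$ of the nonnegative integers $a_1,\dots,a_n$ sum to $T$, where $n$ is even and $\sum_i a_i>0$. Write $a(S)=\sum_{i\in S}a_i$.

### C.1 A cycle with weak triangles

Take a cycle on $0,1,\dots,N-1$, where $N=7n/2+1$. For $1\le i\le n$, add a vertex $o_i$ adjacent to $2i-1$ and $2i$. This graph is outerplanar and has maximum degree three. Set $m=N+n$ and $k=N+n/2$. The intervention deletes feature $0$.

To obtain bandwidth three, begin with the list

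$$1,o_1,2,\ 3,o_2,4,\ \dots,\ 2n-1,o_n,2n.$$

Put $0$ before it. Insert $N-1,N-2,\dots,2n+1$, in that order, one after every second entry of the list. Every edge now spans at most three positions.

Give $\Gamma$ unit diagonal and the entry $-1/m$ on each cycle edge. Let $P=\{1,\dots,N-1\}$, $C=\Gamma[P]$, and $b=(e_1+e_{N-1})/m$. Define $F_0=0$, $F_1=1$, and $F_{p+1}=mF_p-F_{p-1}$. For $p\in P$, put

$$f_p=F_p/F_N,\qquad g_p=F_{N-p}/F_N,\qquad c=mF_N.$$

The inverse of the tridiagonal matrix $C$ satisfies

$$(C^{-1})_{pq}=c\,f_pg_q\quad(p\le q),\qquad C^{-1}b=f+g>0.\tag{8}$$

Let $H=8n\sum_ia_i$. Since $f_p/g_p$ is strictly increasing, there is a unique rational vector $z_i$ supported on $\{2i-1,2i\}$ with

$$z_i^\top f=Ha_i,\qquad z_i^\top g=1-Ha_i.$$

Define $\gamma_i$ by

$$2\gamma_i+z_i^\top C^{-1}z_i=cH^2(2Ta_i-a_i^2).$$

For a small rational $\xi>0$, set the correlations between $o_i$ and $P$ to $-\xi(1+\xi^2\gamma_i)z_i$. We require each to have magnitude at most $1/m$. This gives the row-sum bound and $\Gamma\succ0$. Finally, put $\phi_0=1-b^\top C^{-1}b\in(0,1)$ and

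$$K^{-2}=\phi_0-\xi^2n/2-\xi^4cH^2\big(T^2-\tfrac12\big).\tag{9}$$

### C.2 Evaluating the modulus

Since $\|DWh\|=|h_0|$, the number $\kappa^{-2}$ is the minimum of $h^\top\Gamma h$ over admissible $h$ with $h_0=1$. For $J\ni0$, let $h^J$ minimize this form subject only to $h_0=1$ and $\operatorname{supp}h\subseteq J$, and let $\phi(J)$ be its value. An admissible minimizer with support $J$ is stationary on $J\setminus0$, so it equals $h^J$. Thus

$$\kappa^{-2}=\min\{\phi(J):h^J\text{ is admissible}\}.$$

We compare these values with (9) for all sufficiently small $\xi$.

Suppose $P\not\subseteq J$. At $\xi=0$, the unique unrestricted minimizer is positive throughout $P$, by (8). Hence $\phi(J)>\phi_0$ at $\xi=0$, and $\phi(J)>K^{-2}$ for small $\xi$.

Now let $J=\{0\}\cup P\cup\{o_i:i\in S\}$. The coordinates of $h^J$ on $P$ are $f+g+O(\xi^2)$. Since $z_i^\top(f+g)=1$, its coordinate at $o_i$ is $\xi+O(\xi^3)$. All are positive, so $h^J$ is admissible exactly when $|S|\le n/2$. Eliminating the $o_i$ and expanding the inverse gives

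$$\begin{aligned}\phi(J)&=1-b^\top\Big(C-\xi^2\sum_{i\in S}(1+\xi^2\gamma_i)^2z_iz_i^\top\Big)^{-1}b\\&=\phi_0-\xi^2|S|-\xi^4\beta(S)+O(\xi^6),\end{aligned}$$

where $\beta(S)=2\sum_{i\in S}\gamma_i+\sum_{i,j\in S}z_i^\top C^{-1}z_j$.

For $i<j$, equation (8) gives $z_i^\top C^{-1}z_j=cHa_i(1-Ha_j)$. Therefore

$$\beta(S)=cH^2\big(T^2-(a(S)-T)^2\big)+2cH\sum_{\substack{i<j\\ i,j\in S}}a_i.$$

The last term lies in $[0,cH^2/4]$. So $\beta(S)\ge cH^2T^2$ when $a(S)=T$, and $\beta(S)\le cH^2(T^2-\frac34)$ otherwise.

Among sets with $|S|\le n/2$, it follows that $\phi(J)<K^{-2}$ when $|S|=n/2$ and $a(S)=T$, and that $\phi(J)>K^{-2}$ in every other case. Hence $\kappa>K$ exactly when the SUBSET SUM instance has a solution.

### C.3 Polynomial encoding

Every use of small $\xi$ above, including the bound on correlations and $0<K^{-2}<1$, prescribes the sign of a nonzero rational function of $\xi$. By Cramer's rule, its numerator and denominator can be taken to be integer polynomials whose coefficients are bounded by one computable number $R$ of polynomial length, uniformly in $J$.

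By Cauchy's root bound, no such polynomial has a root in $(0,1/(1+R))$. Thus $\xi=1/(2+R)$ satisfies all the requirements at once.

Rational elimination writes $\Gamma=\sum_j\lambda_jv_jv_j^\top$ with rational $v_j$ and positive rational $\lambda_j$. A number $p/q=pq/q^2$ is a sum of $O(1+\log(pq))$ rational squares: expand $pq$ in binary, and write each power of two as one or two squares. Using the corresponding multiples of $v_j^\top$ as rows gives a rational dictionary with Gram matrix $\Gamma$. Its columns have unit norm. This proves Theorem 9. □

## D PROOFS OF INAPPROXIMABILITY

### D.1 Encoding a linear system

Consider a homogeneous integer system $Av=0$ in a variable $t$, pairs $(y_i,y_i')$ for $1\le i\le n$, and $p$ auxiliary variables. Assume every variable occurs in the system, and fix $\gamma\in(0,1]$.

A *near-solution* is a nonnegative $v$ with $t=1$ and $\|Av\|_\infty<\gamma$. It is *complementary* if $y_iy_i'=0$ for every $i$. Call the system *forcing* if, in every near-solution, all auxiliary variables and all sums $y_i+y_i'$ are positive.

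Set $k=n+p+2$ and add variables $h_0,q_1,\dots,q_k$. For $H>0$, define the dictionary by

$$Dh=\big(h_0-t,\ \ HAv,\ \ H(q_1+t),\dots,H(q_k+t)\big),\qquad h=(h_0,v,q).$$

The intervention deletes feature $0$, so $\|DWh\|=|h_0|$. Two variables can be adjacent in the Gram graph only if they occur in a common row. In particular, the added variables are leaves attached to $t$.

**Lemma 13 (Complementarity gap).** *If $Av=0$ has a nonnegative complementary solution with $t=1$, then $\kappa=\infty$. If the system is forcing and has no complementary near-solution, then $\kappa^2\le1+(H\gamma)^{-2}$.*

*Proof.* In the first case, set $h_0=1$ and $q=-\mathbf 1$. The resulting vector is admissible and has $Dh=0$.

In the second case, let $h$ be admissible with $h_0=1$. If $t\le0$, then $\|Dh\|\ge1$. Suppose $t>0$, and suppose all entries of $Av$ and all $q_j+t$ have magnitude below $\gamma t$. The $q_j$ then use the whole negative budget, so $v/t$ is a near-solution. The variables $h_0$ and $t$, the auxiliary variables, and one member of each pair use the whole positive budget. Hence $v/t$ is complementary, a contradiction. Therefore

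$$\|Dh\|^2\ge(1-t)^2+H^2\gamma^2t^2\ge\big(1+(H\gamma)^{-2}\big)^{-1}.\qquad\square$$

### D.2 Treewidth three

Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$ and target $T$. Use auxiliary variables $s_1,\dots,s_{n-1}$ and the equations

$$y_i+y_i'=a_it,\qquad s_i=s_{i-1}+y_i\qquad(1\le i\le n),$$

where $s_0$ stands for $t$ and $s_n$ for $(T+1)t$. Put $\gamma=1/(4n)$. A near-solution has $s_i\ge1-n\gamma>0$ and $y_i+y_i'>0$, so the system is forcing.

A subset with sum $T$ gives an exact nonnegative complementary solution. Conversely, in a complementary near-solution, the set $S=\{i:y_i>0\}$ satisfies $|a(S)-T|<2n\gamma=\frac12$. Hence $a(S)=T$.

Arrange the bags $\{t,s_{i-1},s_i,y_i\}$ in a path. Attach $\{t,y_i,y_i'\}$ to the $i$th bag, and attach one bag for each leaf at $t$. This decomposition has width at most three. Lemma 13 with $H=2^m/\gamma$ proves Theorem 10(a). □

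### D.3 Planar graphs with polynomial conditioning

We reduce from ONE-IN-THREE 3SAT without negated variables (Garey and Johnson, 1979). Introduce $z_i$ for each Boolean variable. For each clause $\{i,j,l\}$, introduce a new variable $s$ and the equations

$$s=z_i+z_j,\qquad s+z_l=4t.\tag{10}$$

**Removing crossings.** Draw the incidence graph of variables and equations with straight edges in general position. Let $X$ be the number of crossings, which is polynomial. Orient each edge from its variable to its equation.

At each crossing, put new variables $a,b$ on the two incoming half-edges, $a',b'$ on their respective continuations, and $c$ at the center. Place the equations

$$c=a+b,\qquad c=b+a',\qquad c=a'+b'$$

in the three corresponding quadrants. They force $a'=a$ and $b'=b$. On each remaining segment between two variables, place an equation making them equal. In (10), use the last variable on each edge in place of the original.

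Finally, attach the equations $y_i=z_i-t$ and $y_i'=2t-z_i$. These equations, with their edges to $z_i$ and $t$, are included in the initial drawing and are uncrossed in the same way, with their crossings counted in $X$. The variables $y_i,y_i'$ are then added as leaves.

The incidence graph is now planar, and every equation has at most three variables. Replacing each equation by a clique on its variables preserves planarity. Hence the Gram graph is planar.

**Correctness.** Treat all variables other than $t$ and the pairs as auxiliary, and put $\gamma=1/(100(18X+1))$. In a near-solution, each crossing changes the value carried along an edge by at most $3\gamma$. Every copy is therefore within $3X\gamma$ of its original. The absolute coefficients of each original equation sum to at most six, so the original equations hold within $1/100$.

It follows that $z_i\ge0.99$ and $y_i+y_i'\ge0.98$, and that every clause variable, copy, and center is positive. The system is forcing.

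In a complementary near-solution, each $z_i$ is within $1/100$ of $1$ or $2$. After rounding, (10) shows that exactly one variable in each clause equals $2$. This is a satisfying assignment. Conversely, a satisfying assignment gives an exact nonnegative complementary solution with $t=1$ and all entries at most $8$.

**Conditioning.** Apply Lemma 13 with $H=m/\gamma$. Form $D'$ by appending the rows $\mu I$ to $D$, where $\mu=1/(8m^2)$. The Gram graph is unchanged. Since $X\le m$, the condition number of $D'^\top D'$ is polynomial in $m$.

For a satisfiable instance, the vector in Lemma 13 has $\|D'Wh\|\ge1$ and $\|D'h\|=\mu\|h\|\le1/m$. The modulus of $D'$ is therefore at least $m$.

For an unsatisfiable instance, every admissible $h$ satisfies

$$\|D'Wh\|^2\le(1+m^{-2})\|Dh\|^2+\mu^2\|h\|^2\le(1+m^{-2})\|D'h\|^2.$$

This proves Theorem 10(b). □
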